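# How Long to Converge: Tight Gap-Free Rates for Consistent Motion Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2021) fuse $V$ affinity matrices on $N$ points into one with $k$ blocks by alternating minimization. They obtain global convergence at rate $O(1/T)$, assuming that certain Laplacian eigenvalue gaps stay bounded below along the entire run. We determine the worst-case rate of this scheme without that assumption. For exact updates and a positive lower bound on the magnitude factors, the smallest squared stationarity residual in $T$ iterations is at most $2^{O(VN^2)}/T^2$, up to a factor polynomial in the sizes of the data and parameters. The bound is uniform over data and initializations, and the consensus affinity always converges. We also prove a matching lower bound. For large $N$ divisible by four and all sufficiently large $T$, there are instances with $k=3N/4$ and polynomially bounded parameters, together with initializations, on which the squared residual stays above $2^{\Omega(N^2)}/T^2$ for $T$ iterations. Thus for fixed $V$, with $k$ allowed to grow, both the power of $T$ and the order $N^2$ of the exponent are optimal.

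## Introduction

Motion segmentation assigns the points tracked in a video to the objects that carry them. No single geometric model suits every scene, so Jiang et al. (2021) combine several. They write each model's affinity matrix as a shared mask times a model-specific magnitude, penalize the $k$ smallest Laplacian eigenvalues of the mask, and minimize over one block of variables at a time. This paper asks how many iterations that procedure needs.

Earlier work on this question follows three directions. The first treats the block-diagonal regularizer directly. Lu et al. (2019) prove subsequential convergence. Yang et al. (2020) obtain convergence of the whole sequence through a strongly convex surrogate, and Jiang et al. (2021, Theorems 2 and 3) adapt this argument to get the rate $O(1/T)$ under a gap condition on all iterates.

The second direction studies general descent methods. For the difference-of-convex algorithm on general function classes, the order $1/T$ for the squared residual is sharp (Abbaszadehpeivasti, de Klerk, and Zamani 2021; Gratton and Toint 2026). For semialgebraic objectives, the Kurdyka–Łojasiewicz (KL) inequality shows that each bounded run has finite length (Attouch and Bolte 2009; Xu and Yin 2013), even when the concave part is nonsmooth (Liu, Pong, and Takeda 2019). For the gradient method on a fixed definable function, Josz (2023) bounds the length uniformly over bounded sets of initial points and deduces the rate $o(1/T)$ for the smallest gradient norm. These length bounds are not explicit.

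The third direction is quantitative real geometry. Yomdin (1983) bounds the set of near-critical values of a polynomial. D'Acunto and Kurdyka (2021) bound the length of its continuous gradient trajectories explicitly, by comparison with a valley line, or *talweg*.

However, these results leave the worst case of the fusion algorithm open. The gap condition cannot be checked in advance, and KL constants depend on the instance in an unspecified way. Hard examples for general functions need not be realizable by a graph Laplacian.

Our contributions are the following.

- We bound the sum of the residuals by $2^{O(VN^2)}$ times a polynomial in the parameters, with no gap or genericity assumption. This gives a uniform $O(1/T^2)$ rate for the squared residual. The proof lifts the constrained iterates to near-critical points of one quartic and adapts the talweg method.
- We show that the algorithm can simulate alternating projections between the orthogonal group and a sparsity pattern, with an added linear term.
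- We build within this simulation a valley of length $2^{\Omega(N^2)}$. For $k=3N/4$, suitable initial points and large $T$, it gives a matching lower bound.

Convergence of an individual run, and its asymptotic rate, could also be derived by the KL methods above. What is new is the explicit uniform bound and its tightness.

## Methodology

We recall the model of Jiang et al. (2021). Matrix norms are Frobenius norms unless marked otherwise, and eigenvalues are in increasing order. Let $1\le k<N$, and let $A^{(1)},\dots,A^{(V)}\in\mathbb R^{N\times N}$ have zero diagonals. Put $L_S=\operatorname{diag}(S\mathbf 1)-S$ and

$$
\begin{aligned}
\mathcal S&=\{S=S^\top:\ \operatorname{diag}S=0,\ 0\le S_{ij}\le S_{max}\},\\
\mathcal G&=\{G:\ \operatorname{diag}G=0,\ G_{ij}\ge G_{min}\text{ for }i\ne j\},\\
\mathcal U&=\{U=U^\top:\ 0\preceq U\preceq I,\ \operatorname{tr}U=k\}.
\end{aligned}
$$

With $G=(G^{(v)})_v$, the task is to minimize

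$$
f(w)=\frac12\sum_v\|A^{(v)}-S\odot G^{(v)}\|^2+\frac{\alpha_1}2\|G\|^2+\alpha_2\langle L_S,U\rangle+\frac{\alpha_3}2\|U\|^2 \tag{1}
$$

over $w=(S,G,U)\in\mathcal C=\mathcal S\times\mathcal G^V\times\mathcal U$. The *original problem* has $\alpha_3=0$, and the *surrogate* has $\alpha_3>0$. Throughout, $\alpha_1,\alpha_2,S_{max},G_{min}>0$.

Gradients and normal cones $\mathcal N_{\mathcal C}$ are taken in the linear space defined by the symmetry and zero-diagonal conditions. The *residual* is

$$r(w)=\operatorname{dist}\big(0,\nabla f(w)+\mathcal N_{\mathcal C}(w)\big),$$

and $w$ is *critical* if $r(w)=0$.

## Optimization

We analyze the same cycle of exact block minimizations as Jiang et al., but record the state after the mask update. Start from any $S_0\in\mathcal S$ and $U_0\in\mathcal U$. Iteration $t\ge1$ has three steps.

### Fix $S,G$, update $U$

Choose

$$
U_t\in\arg\min_{U\in\mathcal U}\ \alpha_2\langle L_{S_{t-1}},U\rangle+\frac{\alpha_3}2\|U\|^2+\frac\rho2\|U-U_{t-1}\|^2. \tag{2}
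$$

The published algorithm has $\rho=0$, and we allow any $\rho\ge0$. If $\alpha_3=\rho=0$, ties may be broken arbitrarily, for example by Eq. (14) of Jiang et al. Otherwise (2) is a projection onto $\mathcal U$. In both cases it costs one eigendecomposition.

### Fix $S,U$, update $G$

For $i\ne j$,

$$
(G_t^{(v)})_{ij}=\max\Big\{G_{min},\ \frac{(S_{t-1})_{ij}A^{(v)}_{ij}}{(S_{t-1})_{ij}^2+\alpha_1}\Big\}. \tag{3}
$$

### Fix $G,U$, update $S$

Write $c_{ij}(U)=U_{ii}+U_{jj}-2U_{ij}$ and $G=G_t$. For $i\ne j$, the entry $(S_t)_{ij}$ is the projection onto $[0,S_{max}]$ of

$$
\frac{\sum_v\big(G^{(v)}_{ij}A^{(v)}_{ij}+G^{(v)}_{ji}A^{(v)}_{ji}\big)-\alpha_2c_{ij}(U_t)}{\sum_v\big((G^{(v)}_{ij})^2+(G^{(v)}_{ji})^2\big)}. \tag{4}
$$

This is the exact minimizer. The denominator printed in Eq. (12) of Jiang et al. omits the second square.

Put $w_t=(S_t,G_t,U_t)$. Taking $S_0$ to be the first mask computed by the published algorithm reproduces its run, whose recorded states are $w_t^+=(S_t,G_t,U_{t+1})$. The consensus affinity is the symmetric part of $\sum_vS\odot G^{(v)}$, so it does not involve $U$.

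### Convergence Analysis

Let $\beta\ge2$ be an upper bound for

$$N,\ V,\ \alpha_1,\ \alpha_1^{-1},\ \alpha_2,\ \alpha_3,\ \rho,\ S_{max},\ G_{min},\ G_{min}^{-1},\ \max|A^{(v)}_{ij}|.$$

The exponent in $\beta^{O(1)}$ is always an absolute constant. We begin with the surrogate.

**Theorem 1 (Uniform rate for the surrogate).** *Let $\alpha_3>0$. There is a number*

$$K=\beta^{O(1)}\,9^{(2V+3)N^2},$$

*depending only on $\beta,V,N$, such that every run of (2)–(4) has the following properties.*

1. *The sequence $w_t$ converges to a critical point, and*
$$\sum_{t\ge1}\Big(\|S_{t+1}-S_t\|+\|G_{t+1}-G_t\|+\sqrt{\alpha_3+\rho}\,\|U_{t+1}-U_t\|\Big)\le K.$$
2. *The loss decreases to a critical value $f^*$, and $f(w_t)-f^*=O(t^{-1-\gamma})$. In this item, $\gamma>0$ and the implied constant may depend on the run.*
3. *We have $\sum_{t\ge1}r(w_t)\le K$, and for every $T\ge1$,*
$$\min_{t\le T}r(w_t)^2\le\min\Big\{\frac{\beta^{O(1)}}T,\ \frac{K^2}{T^2}\Big\}.$$

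The constant does not involve $1/\alpha_3$, and the same estimates hold for the original problem.

**Theorem 2 (Uniform rate for the original problem).** *Let $\alpha_3=0$. Every run, with any tie-breaking, satisfies the length bound in item 1 as well as items 2 and 3. The pair $(S_t,G_t)$ converges to some $(S^*,G^*)$, and every accumulation point of $w_t$ is critical. The sequence $U_t$ also converges in each of these cases:*

- *(a) $\rho>0$;*
- *(b) $\lambda_k(L_{S^*})<\lambda_{k+1}(L_{S^*})$;*
- *(c) the matrices $U_t$ also solve (2) for one fixed positive value of $\alpha_3$.*

The gap hypothesis of Jiang et al. serves, through their Theorem 1, to secure case (c). In that case the rate also holds at their states $w_t^+$, for both problems, with $K$ multiplied by $1+\alpha_3^{-1/2}$ for that positive $\alpha_3$. Their main text does not name the quantity that decays as $O(1/T)$. We read it as the smallest squared residual, and item 2 improves the rate if the loss gap is meant instead. Outside (a)–(c), we do not claim that the auxiliary sequence $U_t$ converges.

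The next theorem shows that the uniform bound is tight.

**Theorem 3 (Matching lower bound).** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ be divisible by four, let $V\ge1$, and set*

$$k=3N/4,\quad G_{min}=1,\quad S_{max}=2N,\quad \alpha_1=N^2,\quad\alpha_2=2V,\quad \alpha_3\in[0,1],\quad\rho=0.$$

*For every $T\ge T_0(N)$ there are symmetric affinities with entries in $[0,2N]$ and a mask $S_0\in\mathcal S$ such that*

$$\min\{r(w_t),\,r(w_t^+)\}\ge\frac{2^{cN^2}}T\qquad(1\le t\le T).$$

*Along the whole run, $\lambda_{k+1}(L_{S_t})-\lambda_k(L_{S_t})\ge1/2$.*

Fix $V$ and take $\beta=N^2$. For large $N$ divisible by four and $T\ge T_0(N)$, the supremum of $\min_{t\le T}r(w_t)^2$ over all instances and initializations is therefore

$$\frac{2^{\Theta(N^2)}}{T^2}.$$

Assuming a constant gap between $\lambda_k$ and $\lambda_{k+1}$ does not change this answer. All proofs are in the supplementary materials below.

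## Conclusion

The fusion algorithm needs no eigengap for its output to converge, and its smallest squared residual decays uniformly as $1/T^2$. For fixed $V$, neither this power nor the order $N^2$ in the exponent of the constant can be improved. Our hard instances use many clusters and a chosen initial mask. We leave open the best constant for small $k$ or for the all-ones initial mask, and the convergence of $U_t$ outside cases (a)–(c).

## Supplementary Materials

### A. Proofs of Theorems 1 and 2

Here $\alpha_3\ge0$ is arbitrary. Put $f_t=f(w_t)$ and

$$d_t^2=\|S_t-S_{t-1}\|^2+(\alpha_3+\rho)\|U_t-U_{t-1}\|^2.$$

**Lemma 1 (One iteration).** *Let $a=\frac12\min\{1,VG_{min}^2\}$. For $t\ge2$ we have $f_{t-1}-f_t\ge ad_t^2$. There is $\ell=\beta^{O(1)}$ such that, for $t\ge1$, we have $d_t\le\ell$, $\|w_t\|\le\ell$ and*

$$r(w_t)\le\ell d_t,\qquad\|G_{t+1}-G_t\|\le\ell d_t,\qquad r(w_t^+)\le\ell\big(d_t+\|U_{t+1}-U_t\|\big).$$

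*Proof.* The $U$-subproblem is $(\alpha_3+\rho)$-strongly convex, the $G$-step does not increase $f$, and the $S$-subproblem is $VG_{min}^2$-strongly convex. This gives the decrease.

The function $s\mapsto s/(s^2+\alpha_1)$ is bounded by $1/(2\sqrt{\alpha_1})$ and is $\alpha_1^{-1}$-Lipschitz. Together with (3) and the boundedness of $\mathcal S$ and $\mathcal U$, this bounds $w_t$, $d_t$ and $G_{t+1}-G_t$.

Let $\tilde w=(S_{t-1},G_t,U_t)$. Since $\nabla_Uf$ does not depend on $G$, the three optimality conditions give

$$-\big(\nabla_Sf(w_t),\ \nabla_Gf(\tilde w),\ \nabla_Uf(\tilde w)+\rho(U_t-U_{t-1})\big)\in\mathcal N_{\mathcal C}(w_t).$$

Add $\nabla f(w_t)$, and use that $\nabla f$ is $\beta^{O(1)}$-Lipschitz on a ball containing all these points. This bounds $r(w_t)$. For $w_t^+$, replace the third component by $\nabla_Uf(w_t^+)+\rho(U_{t+1}-U_t)$ and add $\nabla f(w_t^+)$. ∎

**Lemma 2 (Removing the constraints).** *There are a polynomial $p$ of degree at most four in $n\le(2V+3)N^2$ variables, a radius $R=\beta^{O(1)}$, and points $x_t$ with*

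$$\|x_t\|\le R,\qquad p(x_t)=f_t,\qquad\|\nabla p(x_t)\|=r(w_t).$$

*Proof.* We use a Lagrangian with squared multipliers:

$$
\begin{aligned}
p={}&f(S,G,U)-\langle Y_1\odot Y_1,S\rangle+\langle Y_2\odot Y_2,S-S_{max}\mathbf{11}^\top\rangle\\
&-\sum_v\langle Y_3^{(v)}\odot Y_3^{(v)},G^{(v)}-G_{min}\mathbf{11}^\top\rangle
-\langle Y_4^2,U\rangle+\langle Y_5^2,U-I\rangle+\nu(\operatorname{tr}U-k).
\end{aligned}
$$

Here $Y_1,Y_2$ lie in the space of $S$, $Y_3$ in that of $G$, $Y_4,Y_5$ in that of $U$, and $\nu\in\mathbb R$. In orthonormal coordinates there are $3N^2+2VN(N-1)+1$ variables.

Let $(n_S,n_G,n_U)\in\mathcal N_{\mathcal C}(w_t)$ attain $r(w_t)$. Its norm is at most $2\|\nabla f(w_t)\|\le\beta^{O(1)}$. Let $Y_1,Y_2$ be the entrywise square roots of the negative and positive parts of $n_S$, and let $Y_3$ be that of $-n_G$. Their entries are nonzero only at active constraints.

Let $\nu$ be the $k$-th largest eigenvalue of $n_U$. Let $Y_4,Y_5$ be the matrix square roots of the negative and positive parts of $n_U-\nu I$. The matrix $U_t$ maximizes $\langle n_U,\cdot\rangle$ on $\mathcal U$. The maximum is the sum of the $k$ largest eigenvalues, which equals $k\nu+\operatorname{tr}Y_5^2$. Hence

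$$\langle Y_4^2,U_t\rangle+\langle Y_5^2,I-U_t\rangle=0.$$

Both terms are nonnegative, so $U_tY_4=(I-U_t)Y_5=0$.

At $x_t=(w_t,Y_1,\dots,Y_5,\nu)$, all added terms therefore vanish, as do the derivatives in the $Y_i$ and $\nu$. The derivative in $w$ is $\nabla f(w_t)+(n_S,n_G,n_U)$. All coordinates are bounded by $\beta^{O(1)}$. ∎

The next lemma is a variant of the talweg estimate of D'Acunto and Kurdyka (2021). We prove it in the form needed here.

**Lemma 3 (Near-critical values).** *For a polynomial $p$ of degree at most four on $\mathbb R^n$, let*

$$\sigma(y)=\min\{\|\nabla p(x)\|:\ \|x\|\le R,\ p(x)=y\},\qquad\min\emptyset=\infty.$$

*Each set $\{\sigma\le\epsilon\}$ is a union of at most $9^n$ compact intervals, and*

$$\int_{\mathbb R}\frac{dy}{\sigma(y)}\le112\,n\,6^nR.$$

*Proof.* Put $q=\|\nabla p\|^2$. By Milnor (1964, Theorem 3), a subset of $\mathbb R^n$ defined by weak polynomial inequalities whose degrees sum to $d$ has at most $\frac12(2+d)(1+d)^{n-1}$ components. Apply this to $\{\|x\|^2\le R^2,\ q\le\epsilon^2\}$, where $d\le8$, and take the image under $p$. This proves the first claim.

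For the second, consider the following equations in $(x,\lambda,\nu)\in\mathbb R^{n+2}$:

$$x-\xi+\nu\nabla q(x)-\lambda\nabla p(x)=0,\qquad\|x-\xi\|^2+2\nu q(x)-\tau=0. \tag{5}$$

Their derivative in the parameters $(\xi,\tau)$ is invertible. By parametric transversality, we can choose $\|\xi\|<R$ and $9R^2<\tau<16R^2$ so that zero is a regular value of (5). Put $\omega(x)=\tau-\|x-\xi\|^2$. The solutions with $\omega>0$ form a smooth one-dimensional manifold $\mathcal T$, on which $q>0$.

Let $y$ be a regular value of $p$ with $\sigma(y)<\infty$. Since $q$ is positive on the compact set $\{p=y,\ \omega\ge0\}$, the ratio $q/\omega$ attains its minimum over $\{p=y,\ \omega>0\}$ at some $x$. The Lagrange condition at $x$ is (5) with $\nu=\omega/(2q)$. Moreover, $\omega\le\tau$ everywhere and $\omega\ge5\tau/9$ on the ball of radius $R$. Comparing $x$ with a point attaining $\sigma(y)$ gives $\|\nabla p(x)\|\le2\sigma(y)$.

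Critical values form a null set. The change-of-variables formula on $\mathcal T$ now yields

$$\int\frac{dy}{\sigma(y)}\le2\int_{\mathcal T}\frac{|dp|}{\|\nabla p\|}\le2\sum_{i=1}^n\int_{\mathcal T}|dx_i|=2\sum_{i=1}^n\int\#\big(\mathcal T\cap\{x_i=s\}\big)\,ds.$$

By Sard's theorem, for almost every $s$ the counted points are nondegenerate solutions of (5) together with $x_i=s$. Bézout's theorem bounds their number by $7\cdot6^n$. Each $x_i$ ranges over an interval of length at most $8R$, and the claim follows. ∎

**Proof of Theorems 1 and 2.** Apply Lemma 3 to the polynomial of Lemma 2. Then $\sigma(f_t)\le\ell d_t$. For $j\ge0$, set

$$I_j=\{t\ge1:\ \ell2^{-j-1}<d_t\le\ell2^{-j}\},\qquad\epsilon_j=\ell^22^{-j},\qquad E_j=\{\sigma\le\epsilon_j\}.$$

The values $f_t$ with $t\in I_j$ lie in $E_j$. If $t<t'$ both belong to $I_j$, then

$$f_t-f_{t'}\ge f_{t'-1}-f_{t'}\ge a\ell^24^{-j-1}.$$

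Since $E_j$ consists of at most $9^n$ intervals, $\#I_j\le9^n+4^{j+1}|E_j|/(a\ell^2)$. Also, $\sum_{j:\epsilon_j\ge s}\epsilon_j^{-1}\le2/s$ for every $s>0$. Therefore

$$
\sum_td_t\le2\ell\,9^n+\frac{4\ell}a\sum_j\frac{|E_j|}{\epsilon_j}
\le2\ell\,9^n+\frac{8\ell}a\int\frac{dy}{\sigma(y)}
\le\beta^{O(1)}9^n.
$$

Lemma 1 now gives the length bound and $\sum_tr(w_t)\le K$. Summing the decrease inequality gives $\sum_tr(w_t)^2\le\beta^{O(1)}$. This proves item 3.

Finite length implies that $(S_t,G_t)$ converges, and that $U_t$ converges when $\alpha_3+\rho>0$. Since $r(w_t)\to0$ and the normal cone has a closed graph, every accumulation point is critical, with value $f^*=\lim f_t$.

In case (b) with $\rho=0$, $U_t$ is eventually the spectral projector onto the bottom $k$ eigenvectors, which is continuous at $L_{S^*}$. In case (c), the run is also a run for the surrogate, so Theorem 1 applies. The last estimate of Lemma 1, applied to either problem, then gives the stated bound at $w_t^+$.

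For item 2 we follow Attouch and Bolte (2009). We may assume $e_t=f_t-f^*>0$ for all $t$. The function $\sigma$ is semialgebraic and finite at every $f_t$, and $1/\sigma$ is integrable. Hence $\sigma$ is finite and positive just to the right of $f^*$, and the leading exponent of its Puiseux expansion there is less than one. Thus, for some $\mu\in(0,1)$ and $c'>0$,

$$e_{t-1}-e_t\ge a\ell^{-2}\sigma(f_t)^2\ge c'e_t^{1+\mu}\qquad\text{for large }t.$$

If $e_t\ge e_{t-1}/2$, then $e_t^{-\mu}-e_{t-1}^{-\mu}\ge\mu c'2^{-1-\mu}$. Otherwise this difference is at least $(2^\mu-1)e_1^{-\mu}$. Summing gives $e_t=O(t^{-1/\mu})$. ∎

### B. Proof of Theorem 3

We first cut a very long closed curve out of an orthogonal group by linear equations. We then make it the floor of a valley, tilt the valley slightly, and realize descent along it as a run of (2)–(4). The letters of Section A are reused freely.

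Let $R(\theta)$ be the planar rotation by $\theta$, and let $\mathrm O(q)$ be the orthogonal group. A smooth $2\pi$-periodic curve $P(\theta)\in\mathrm O(q)$ is a *rigid solution* of an affine system if it solves the system and, at every $\theta$, the only tangent vectors to $\mathrm O(q)$ solving the homogeneous system are the multiples of $P'(\theta)$.

**Lemma 4 (A long curve).** *Let $n$ be a positive multiple of three. Put $q=10n+4$, $m=12q$ and $\Lambda=3^{n^2/3}/8$. There are $B_1,B_2,C_1,C_2\in\mathbb R^{m\times q}$, $\Delta\in\mathbb R^{m\times m}$ and $F\subseteq[m]^2$ such that the system*

$$(B_1PC_1^\top+B_2PC_2^\top)_{ij}=\Delta_{ij},\qquad(i,j)\in F, \tag{6}$$

*has a rigid solution with leading $2\times2$ block $R(\theta)$ and $\Lambda\le\|P'(\theta)\|\le C\Lambda$. Here $C$ is an absolute constant.*

*Proof.* **Step 1: repeated tripling.** Number the cells of $[n]^2$ by $s=0,\dots,n^2-1$, row by row in alternating directions. Consecutive cells differ by $(0,1)$, $(0,-1)$ or $(1,0)$. Attach three unknown $2\times2$ matrices $x_s,y_s,z_s$ to each cell. Write $\bar x=\Sigma x\Sigma$ with $\Sigma=\operatorname{diag}(1,-1)$, so that $\overline{R(\theta)}=R(-\theta)$. With $z_{-1}=R(\theta)$, impose

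$$
\begin{array}{lll}
y_s=I,&z_s=z_{s-1}&(s\equiv0\bmod3),\\
x_s=\bar x_{s-1},&z_s=z_{s-1}&(s\equiv1\bmod3),\\
x_s=\bar x_{s-1},&y_s=y_{s-1}&(s\equiv2\bmod3).
\end{array}\tag{7}
$$

For each cell $(i,l)$, also impose

$$z_{(i,l)}=\sum_{j:\ j-i,\ j-l\in[n]}\delta^{(j-i-l)^2}\,x_{(i,j-i)}\,y_{(j-l,l)}. \tag{8}$$

At $\delta=0$, equation (8) reads $z_s=x_sy_s$. The system is then solved by rotations. At $s=3h,\ 3h+1,\ 3h+2$, the angles of $(x_s,y_s,z_s)$ are respectively

$$3^h\theta\,(1,0,1),\qquad3^h\theta\,(-1,2,1),\qquad3^h\theta\,(1,2,3).$$

The Jacobian in the unknowns is block triangular in $s$. It is invertible, because at each cell (7) prescribes two matrices and $z_s=x_sy_s$ determines the third.

By the implicit function theorem and compactness of the circle, we can fix $\delta>0$ for which (7)–(8) has a smooth periodic solution that is $C^1$-close to this one and has an invertible Jacobian. Its last matrix $z_*=z_{n^2-1}$ is $C^1$-close to $R(8\Lambda\theta)$. We may therefore assume

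$$\|z_*\|_{op}\le2,\qquad8\Lambda\le\|z_*'\|\le16\Lambda.$$

**Step 2: one matrix product.** We pack the $n^2$ equations (8) into one product of matrices of order $O(n)$, using the degeneration of Strassen (1987). For $i,l\in[n]$, $j\in[2n]$ and $\eta>0$, define $2\times2$ blocks

$$X_{ij}=\eta\,\delta^{j^2-2ij}x_{(i,j-i)},\qquad Y_{jl}=\eta\,\delta^{-2jl}y_{(j-l,l)},\qquad Z_{il}=\eta^2\delta^{-(i+l)^2}z_{(i,l)}.$$

Blocks referring to cells outside the grid are zero. Since $(j^2-2ij)-2jl+(i+l)^2=(j-i-l)^2$, the system (8) is exactly $Z=XY$.

Let $E\in\mathbb R^{2n\times2}$ have top block $z_*/8$ and zeros below it, and put

$$H=\begin{pmatrix}X&I/8&E\\Y^\top&-8Z^\top&0\end{pmatrix}\in\mathbb R^{4n\times(6n+2)}.$$

Fix $\eta$ so small that $\|H\|_{op}\le1/2$ and $\Lambda\le\|H'\|\le3\Lambda$ for all $\theta$.

**Step 3: orthogonal completion.** Take Cholesky factorizations $\Gamma\Gamma^\top=I-HH^\top$ and $\tilde\Gamma^\top\tilde\Gamma=I-H^\top H$, with $\Gamma$ lower triangular and $\tilde\Gamma$ upper triangular. The matrix

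$$P(\theta)=R(\theta)\oplus\begin{pmatrix}H&\Gamma\\\tilde\Gamma&J\end{pmatrix},\qquad J=-\tilde\Gamma H^\top\Gamma^{-\top},$$

lies in $\mathrm O(q)$. This is a triangular form of the dilation of Halmos (1950).

Both factors and their inverses have operator norm at most two. The matrix $\Gamma^{-1}\Gamma'$ is the lower triangular part of $-\Gamma^{-1}(HH^\top)'\Gamma^{-\top}$ with its diagonal halved. So $\|\Gamma'\|$ is at most an absolute multiple of $\|H'\|$. The same holds for $\tilde\Gamma'$, and hence for $J'$. This proves the bounds on $\|P'\|$.

Split $\Gamma$ into blocks of order $2n$. Orthogonality of the two corresponding groups of rows says

$$XY-Z+\Gamma_{11}\Gamma_{21}^\top=0. \tag{9}$$

Thus $\Gamma_{21}=0$ along the curve.

**Step 4: the linear system.** Regard $X,Y,Z,E,\Gamma,\tilde\Gamma$ as scaled or transposed submatrices of an unknown $P$. We impose twelve families of equations.

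The first prescribes individual entries. These are the zeros outside the two diagonal blocks of $P$, the triangular zeros of $\Gamma$ and $\tilde\Gamma$, the block $\Gamma_{21}=0$, the structural zeros and the block $I/8$ of $H$, and the equations $y_s=I$. The second equates $z_0$ with the leading block of $P$. The third equates the top block of $E$ with $z_*/8$.

The remaining equations of (7) copy a block between consecutive cells. Group them by the matrix involved and the direction of the move, which gives nine families. Within one family, the block position moves from $(u,v)$ to $(u+u_0,v+v_0)$ with $(u_0,v_0)$ fixed. The exponents of $\delta$ in Step 2 are quadratic in the position, so their differences are affine in $(u,v)$. The ratio of the two weights therefore factors as $\lambda_u\mu_v$. For $X$, the family reads

$$X_{u+u_0,\,v+v_0}-\lambda_u\mu_v\,\Sigma X_{uv}\Sigma=0$$

on a set of positions $(u,v)$. For $Y^\top$ and $Z^\top$ it has the same form without $\Sigma$.

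Selecting a submatrix, shifting it, and scaling its rows and columns are all left and right multiplications. Each family thus has the form (6), with coefficient matrices of $q$ rows after padding by zeros. Stacking the twelve families, with $F$ inside the diagonal blocks, gives (6).

**Step 5: rigidity.** Let $\dot P$ be a tangent vector solving the homogeneous system. It is block diagonal. After subtracting a multiple of $P'$, we may assume that its leading block is zero.

Since $\Gamma_{21}=\dot\Gamma_{21}=0$, linearizing (9) gives $\dot Z=\dot XY+X\dot Y$. So $(\dot x_s,\dot y_s,\dot z_s)_s$ lies in the kernel of the Jacobian of Step 1, and $\dot H=0$. Tangency now makes $\Gamma^{-1}\dot\Gamma$ and $\dot{\tilde\Gamma}\tilde\Gamma^{-1}$ skew-symmetric. They are also triangular, so both vanish. Finally, tangency gives $\dot J\Gamma^\top=0$. Hence $\dot P=0$. ∎

**Lemma 5 (A valley).** *For all large $b$ there are a mask $M\in\{0,1\}^{b\times b}$, matrices $D_0,D_1$ supported on $M$ with entries in $[-1,1]$, and a smooth embedded circle $Q(\theta)\in\mathrm O(b)$ with these properties.*

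1. *$\Lambda\le\|Q'(\theta)\|\le C\Lambda$, where $\Lambda=2^{\Omega(b^2)}$ and $C\ge1$ is absolute.*
2. *$\langle D_1,Q(\theta)\rangle=\cos\theta$.*
3. *$D_0^\top D_0$ is a projector, and all singular values of $D_0+Q(\theta)$ are at least one.*
4. *The function*
$$\Psi(Q)=\tfrac12\|QD_0^\top D_0-D_0\|^2+\tfrac12\|Q-M\odot Q\|^2$$
*on $\mathrm O(b)$ vanishes on the circle. Its Hessian there is positive definite in the directions normal to the circle.*

*Proof.* Take the system of Lemma 4. Put $W(\theta)=I_m\oplus P(\theta)\oplus P(\theta)$, which has order $q_1=m+2q$. On an unknown $W\in\mathrm O(q_1)$, impose the homogeneous equations

$$W=W_0\oplus W_1\oplus W_2\text{ with }W_0\text{ diagonal},\qquad W_1=W_2,$$
$$(-\Delta W_0+B_1W_1C_1^\top+B_2W_2C_2^\top)_{ij}=0\quad\text{for }(i,j)\in F.$$

The curve $W(\theta)$ is a rigid solution, since a diagonal tangent vector at $W_0=I$ is zero. The equations say exactly that $\mathbf BW\mathbf C^\top$ vanishes on a certain set $F_1$ of entries, where

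$$\mathbf B=\begin{pmatrix}I_{q_1}\\(\,0\ \ I\ \ I\,)\\(-\Delta\ \ B_1\ \ B_2)\end{pmatrix},\qquad
\mathbf C=\begin{pmatrix}I_{q_1}\\(\,0\ \ I\ \ {-I}\,)\\(\,I\ \ C_1\ \ C_2)\end{pmatrix}.$$

These matrices have $m_1=q_1+q+m$ rows. Rescale them to have operator norm at most one. Choose $n$ as the largest multiple of three with $q_1+2m_1\le b$, so that $n=\Omega(b)$.

There exist $O_1,O_2\in\mathrm O(b)$ whose first $m_1$ rows are, respectively,

$$\big(\mathbf B,\ (I-\mathbf{BB}^\top)^{1/2},\ 0,\ 0\big),\qquad\big(\mathbf C,\ 0,\ (I-\mathbf{CC}^\top)^{1/2},\ 0\big).$$

The column groups have widths $q_1,m_1,m_1,b-q_1-2m_1$. For any matrix $W$, the leading $m_1\times m_1$ block of $O_1(W\oplus I)O_2^\top$ is $\mathbf BW\mathbf C^\top$. Let $M$ vanish exactly on $F_1$, and define

$$Q(\theta)=O_1(W(\theta)\oplus I)O_2^\top,\qquad D_0=O_1(0\oplus I)O_2^\top,\qquad D_1=M\odot(O_1e_{m+1}e_{m+1}^\top O_2^\top).$$

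Both $Q(\theta)$ and $D_0$ are supported on $M$. The block $R(\theta)$ makes the curve embedded. Properties 1–3 follow from

$$\|Q'\|=\sqrt2\|P'\|,\qquad W_{m+1,m+1}=\cos\theta,\qquad D_0+Q=O_1(W\oplus2I)O_2^\top.$$

The function $\Psi$ vanishes on the circle, and its Hessian form there is $\|\dot QD_0^\top D_0\|^2+\|\dot Q-M\odot\dot Q\|^2$. If the first term is zero, tangency forces $\dot Q=O_1(\dot W\oplus0)O_2^\top$. If the second is also zero, rigidity makes $\dot W$ a multiple of $W'$. This proves property 4. ∎

For $\epsilon>0$, put $D=D_0+\epsilon D_1$ and $\Psi_\epsilon=\Psi-\epsilon\langle D_1,\cdot\rangle$. Write $\operatorname{grad}$ for the gradient along $\mathrm O(b)$, and $\operatorname{polar}$ for the orthogonal polar factor. Consider the iteration

$$\Xi_0=Q(\pi/2),\qquad Q_t=\operatorname{polar}(\Xi_{t-1}),\qquad\Xi_t=D+M\odot Q_t. \tag{10}$$

**Lemma 6 (Slow descent).** *Let $\epsilon=\Lambda^2/(16T)$, with $T$ sufficiently large in terms of $b$. Then $\sigma_{\min}(\Xi_t)\ge1/2$ for all $t$, and*

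$$\|\operatorname{grad}\Psi_\epsilon(Q_t)\|\ge\frac{\Lambda}{32CT}\qquad(1\le t\le T+1).$$

*Proof.* Implied constants in this proof may depend on the valley, but not on $\epsilon$ or $t$.

On $\mathrm O(b)$, the function $\Psi_\epsilon$ differs by a constant from $-\langle D,Q\rangle-\frac12\|M\odot Q\|^2$. The latter is concave on $\mathbb R^{b\times b}$ and has gradient $-\Xi_t$ at $Q_t$. Concavity and the polar decomposition of $\Xi_t$ give

$$\Psi_\epsilon(Q_t)-\Psi_\epsilon(Q_{t+1})\ge\langle\Xi_t,Q_{t+1}-Q_t\rangle\ge\tfrac12\sigma_{\min}(\Xi_t)\|Q_{t+1}-Q_t\|^2. \tag{11}$$

By Lemma 5, the circle has a fixed tubular neighborhood on which $\Psi$ is at least a positive multiple of the squared distance to the circle. After shrinking it, we also have $|\langle D_1,Q\rangle|\le2$ and $\sigma_{\min}(D+M\odot Q)\ge1/2$ there, for all small $\epsilon$.

Suppose $Q_1,\dots,Q_t$ lie in this tube. Since $\Psi_\epsilon(Q_1)=0$, inequality (11) gives $\Psi(Q_t)\le2\epsilon$. So $Q_t$ is within $O(\sqrt\epsilon)$ of the circle. Since $\Psi_\epsilon\ge-O(\epsilon)$ on $\mathrm O(b)$, it also gives $\|Q_{t+1}-Q_t\|=O(\sqrt\epsilon)$. Hence $Q_{t+1}$ lies in the tube when $\epsilon$ is small, and by induction all iterates do.

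Summing (11) now yields $\sum_t\|Q_{t+1}-Q_t\|^2\le8\epsilon$. By Cauchy–Schwarz,

$$\sum_{t=1}^T\|Q_{t+1}-Q_t\|\le\sqrt{8\epsilon T}=\Lambda/\sqrt2.$$

Let $\theta(Q)$ be the parameter of the point of the circle nearest to $Q$. It is smooth on an ambient neighborhood of the circle, and its gradient on the circle has norm at most $1/\Lambda$. For $t\le T+1$ and small $\epsilon$, it follows that

$$|\theta(Q_t)-\pi/2|\le\frac{1+O(\sqrt\epsilon)}{\sqrt2}<\frac\pi4.$$

Near this arc, complete $\theta$ to smooth coordinates $(\theta,u)$ on $\mathrm O(b)$, with $u=0$ on the circle. Property 4 gives $\|u\|=O(\|\partial_u\Psi\|)$ and $\partial_\theta\Psi=O(\|u\|^2)$.

If $\|\operatorname{grad}\Psi_\epsilon(Q_t)\|\le\epsilon$, then $\partial_u\Psi=O(\epsilon)$, so $u=O(\epsilon)$ and

$$\partial_\theta\Psi_\epsilon=\epsilon\sin\theta+O(\epsilon^2)\ge\epsilon/\sqrt2-O(\epsilon^2).$$

The coordinate vector $\partial_\theta$ has norm at most $C\Lambda+O(\epsilon)$. Hence the gradient has norm at least $\epsilon/(2C\Lambda)=\Lambda/(32CT)$. If its norm exceeds $\epsilon$, this bound is immediate. ∎

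**Proof of Theorem 3.** Let $b=N/4$, and take $T$ large enough for Lemma 6 and for $\epsilon\le1$. We realize (10) as a run of the algorithm.

*The graph.* Index the points by $(\varsigma,i)\in\{\pm1\}\times[2b]$. For a $b\times b$ matrix $\Xi$, write $\hat\Xi=\begin{pmatrix}0&\Xi\\\Xi^\top&0\end{pmatrix}$. Put $\Omega=4bI-2\operatorname{diag}(\hat M\mathbf 1)$, whose diagonal entries lie in $[N/2,N]$. For $\Xi$ supported on $M$ with entries in $[-3,3]$, define

$$S(\Xi)=\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes2\hat M+\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\frac{\hat\Xi}2+\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\Omega.$$

Call $(\varsigma,i),(\varsigma',j)$ a *pattern pair* if $\hat M_{ij}=1$, and a *twin pair* if $i=j$ and $\varsigma\ne\varsigma'$. On these pairs the entries of $S(\Xi)$ lie strictly between $0$ and $S_{max}$. All other entries are zero.

*The $U$-step.* On vectors $(u,u)$, the Laplacian $L_{S(\Xi)}$ acts as $4L_{\hat M}$, whose eigenvalues are at most $8b$. On vectors $(u,-u)$, it acts as $8bI-\hat\Xi$. Its top $b$ eigenvalues are therefore $8b+\sigma_j(\Xi)$, and all others are at most $8b$. So the gap at $k=3b$ is at least $\sigma_{\min}(\Xi)$.

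If $\sigma_{\min}(\Xi)\ge1/2$, the projector onto the bottom $k$ eigenvectors is

$$U(Q)=I-\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(I-\hat Q),\qquad Q=\operatorname{polar}(\Xi).$$

It is the unique solution of (2) for $\alpha_3=0$. For $0<\alpha_3\le1\le\alpha_2/2$, it also projects onto $k$ bottom eigenvectors of $\alpha_2L_{S(\Xi)}+\alpha_3U(Q)$. It thus satisfies the optimality condition of the strongly convex subproblem and is again the unique solution.

*The $G$- and $S$-steps.* Obtain $A$ from $S(D)$ by adding $3/2$ on pattern pairs and $1$ on twin pairs, and set $A^{(v)}=A$ for all $v$. Its entries lie in $[0,2N]$. Since $s\cdot2N/(s^2+N^2)\le1$, update (3) always returns off-diagonal entries equal to one. Update (4) then clips $A-c(U)$ to $[0,S_{max}]$.

For $U=U(Q)$, the entry of $c(U)$ is $\frac32-\frac12\varsigma\varsigma'\hat Q_{ij}$ when $i\ne j$, and it is $1$ on twin pairs. The new mask is therefore $S(D+M\odot Q)$. Starting from $S_0=S(\Xi_0)$, induction and Lemma 6 give

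$$U_t=U(Q_t),\qquad S_t=S(\Xi_t),$$

with eigengap at least $1/2$ throughout.

*The residuals.* Let $\dot Q$ be tangent to $\mathrm O(b)$ at $Q_t$, and let $\dot U$ be the corresponding derivative of $U(Q)$. It is the velocity of a two-sided curve in $\mathcal U$, so it is orthogonal to $\mathcal N_{\mathcal U}(U_t)$. The formulas above give

$$\|\dot U\|=\|\dot Q\|/\sqrt2,\qquad\langle U_t,\dot U\rangle=0,\qquad\langle L_{S_t},\dot U\rangle=-\langle\Xi_t,\dot Q\rangle.$$

Since $\operatorname{grad}\Psi_\epsilon(Q_t)$ is the tangential part of $-\Xi_t$, we obtain

$$r(w_t)\ge\sqrt2\,\alpha_2\|\operatorname{grad}\Psi_\epsilon(Q_t)\|.$$

At $w_t^+$, the box constraints are inactive on pattern pairs, and there $\nabla_Sf=V(S_t-S_{t+1})$. Moreover, $\Xi_t$ is normal to $\mathrm O(b)$ at its polar factor $Q_{t+1}$. Hence

$$r(w_t^+)\ge\sqrt2\,V\|\Xi_{t+1}-\Xi_t\|\ge\|\operatorname{grad}\Psi_\epsilon(Q_{t+1})\|.$$

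By Lemma 6, both residuals are at least $\Lambda/(32CT)$ for $1\le t\le T$. Since $\Lambda=2^{\Omega(N^2)}$ and $C$ is absolute, the theorem follows. ∎
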